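# A short proof of the quadratic law for minimum risk soft thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen found that, for a fixed nonzero vector observed in Gaussian white noise of variance $\sigma^2\to\infty$, the soft threshold with the smallest mean squared error behaves as $K\sigma^2$, where $K$ solves an explicit equation. This paper gives a short and complete proof that uses no asymptotic expansion. Up to a negative factor, the derivative of the risk is a decreasing function of $\lambda/\sigma^2$, and its limit is an elementary integral. The same formula shows that the optimal threshold stays within a bounded distance of $K\sigma^2$ at all noise levels.

**Keywords**

Soft threshold, minimum risk, heavy noise

## 1 Introduction

A soft threshold estimator has one parameter, and its best value depends on the amount of noise. The universal threshold $\sqrt{2\log N}\,\sigma$ of Donoho and Johnstone [2] scales with the standard deviation, whereas Bayesian rules such as that of [1] scale with the variance. Jansen [3, Proposition 1] showed that the second scaling is the right one for a fixed nonzero signal in heavy Gaussian noise: the minimum risk soft threshold satisfies $\lambda\sim K\sigma^2$.

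The argument in [3] starts from a stationarity equation in the normal density and distribution function. It first argues that $\lambda/\sigma\to\infty$. It then expands the normal tail to two terms, because the leading terms cancel, and expands again in $v_i/\lambda$. The verification that these approximations preserve the asymptotics of the solution is omitted there for lack of space.

Two later works are closely related. Mousavi, Maleki and Baraniuk [5, Lemma 3.5] prove that the soft threshold risk is quasi-convex. They write its derivative as an integral, as in (3) below, and show that it becomes monotone after division by the absolute value of the derivative for a zero signal. They adapt an earlier argument for a single mean, which I recall from Johnstone's monograph [4]. Formula (3) and the idea of normalizing the derivative to make it monotone belong to these sources. Wang, Weng and Maleki [6, Theorem 3.6(i)] study the risk of the optimally tuned LASSO in heavy noise, for sub-Gaussian priors. As I recall it, the proof in their appendix also obtains the quadratic law for such priors, by means of normal tail expansions. I have not rechecked that appendix.

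This paper divides the derivative by the normal density and leaves the integral unevaluated. The integrand is then monotone in $\lambda/\sigma^2$ at every point, and $\sigma$ otherwise enters only through a factor that tends to one. No expansion, preliminary growth estimate or separate quasi-convexity theorem is needed, and no result from the papers above is used. Section 3 contains the whole proof. Sections 4 and 5 are by-products: explicit bounds for every $\sigma$, and a version for priors with all exponential moments finite.

## 2 Definitions

We observe $\boldsymbol w=\boldsymbol v+\boldsymbol\omega$, where $\boldsymbol v\in\mathbb R^N$ is fixed and the $\omega_i$ are independent normal variables with mean zero, variance $\sigma^2$ and density $\phi_\sigma$. For $\lambda\ge0$, the soft threshold operation and its risk are

$$
\mathrm{ST}_\lambda(w)=\mathrm{sign}(w)\max(|w|-\lambda,0),
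\qquad
R(\lambda)=\frac1N\sum_{i=1}^N E\big(\mathrm{ST}_\lambda(w_i)-v_i\big)^2 .
$$

The symbol $\sum_a$ denotes a sum over the $2N$ numbers $a=\pm v_1,\dots,\pm v_N$, counted with multiplicity. For $k>0$ and $0<\sigma\le\infty$, put

$$
F_\sigma(k)=\sum_a\int_a^\infty x\,e^{-kx}\,e^{-x^2/2\sigma^2}\,dx, \tag{1}
$$

where the last factor equals $1$ if $\sigma=\infty$.

## 3 Main result

**Proposition 1** *Let $\boldsymbol v\neq\boldsymbol 0$ be fixed. The equation*

$$
K=\frac{\sum_{i=1}^N\left(e^{v_iK}+e^{-v_iK}\right)}{\sum_{i=1}^N v_i\left(e^{v_iK}-e^{-v_iK}\right)} \tag{2}
$$

*has exactly one positive solution $K$. For all sufficiently large $\sigma$, the risk has a unique minimizer $\lambda(\sigma)$ on $[0,\infty)$, and $\lambda(\sigma)\sim K\sigma^2$ as $\sigma\to\infty$.*

The condition $\boldsymbol v\ne\boldsymbol 0$ is implicit in [3], since otherwise the denominator in (2) vanishes. The proof rests on one identity.

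**Lemma 1** *The risk is continuous on $[0,\infty)$, and for $k>0$,*

$$
R'(k\sigma^2)=-\frac2N\,\phi_\sigma(k\sigma^2)\,F_\sigma(k).
$$

**Proof:** As a function of $\lambda$, the loss $(\mathrm{ST}_\lambda(w_i)-v_i)^2$ is Lipschitz with the integrable constant $2(|w_i|+|v_i|)$. So $R$ is continuous, and we may differentiate under the expectation. For $\lambda\ne|w_i|$, the derivative of the loss is

$$
-2(\omega_i-\lambda)\,\mathbf 1\{\omega_i-\lambda>-v_i\}\;-\;2(-\omega_i-\lambda)\,\mathbf 1\{-\omega_i-\lambda>v_i\}.
$$

Both $\omega_i-\lambda$ and $-\omega_i-\lambda$ have density $x\mapsto\phi_\sigma(x+\lambda)$. Hence

$$
R'(\lambda)=-\frac2N\sum_a\int_a^\infty x\,\phi_\sigma(x+\lambda)\,dx. \tag{3}
$$

For $\lambda=k\sigma^2$, we have $\phi_\sigma(x+\lambda)=\phi_\sigma(\lambda)\,e^{-kx}\,e^{-x^2/2\sigma^2}$. □

**Proof of Proposition 1:**

For every $x\ne0$, positive or negative, $xe^{-kx}$ is strictly decreasing in $k$. So every $F_\sigma$ is strictly decreasing.

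As $\sigma\to\infty$, dominated convergence gives, for each $k>0$,

$$
F_\sigma(k)\;\to\;F_\infty(k)=\sum_a\frac{(1+ka)\,e^{-ka}}{k^2}=\frac2{k^2}\sum_{i=1}^N g(kv_i), \tag{4}
$$

where $g(t)=\cosh t-t\sinh t$. Thus (2) says that $F_\infty(K)=0$. Since $g'(t)=-t\cosh t$, the even function $g$ decreases from $1$ to $-\infty$ as $|t|$ grows. As $\boldsymbol v\ne\boldsymbol 0$, the continuous function $F_\infty$ changes sign, so it has exactly one zero $K>0$.

Fix $0<k_1<K<k_2$. By (4), $F_\sigma(k_1)>0>F_\sigma(k_2)$ for all large $\sigma$. By monotonicity and Lemma 1, $R'<0$ on $(0,k_1\sigma^2]$ and $R'>0$ on $[k_2\sigma^2,\infty)$. So $R$ attains its minimum, and every minimizer lies in $(k_1\sigma^2,k_2\sigma^2)$. The minimizer is unique because $F_\sigma$ has at most one zero. Since $k_1$ and $k_2$ are arbitrarily close to $K$, it follows that $\lambda(\sigma)/\sigma^2\to K$. □

## 4 Finite noise levels

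The experiments in [3] indicate that the quadratic behavior sets in early. Replacing the limit in (4) by a direct comparison gives an explicit error bound.

**Proposition 2** *Let $\boldsymbol v\ne\boldsymbol 0$ and $M=\max_i|v_i|$. For every $\sigma>0$, the risk has a unique minimizer $\lambda(\sigma)$, and*

$$
K\sigma^2-\frac3K<\lambda(\sigma)<K\sigma^2+\frac M2 . \tag{5}
$$

**Proof:** For finite $\sigma$, formula (1) defines a continuous, strictly decreasing function on the whole real line, with $F_\sigma(0)=\sigma^2\sum_a e^{-a^2/2\sigma^2}>0$. Let $m(x)$ count the $a$ with $a<x$. Then $m(x)=0$ for $x\le-M$, and $N\le m(x)\le2N$ for $x>0$. Subtracting $F_\infty(K)=0$, we find for every real $c$ that

$$
F_\sigma\!\left(K+\frac c{\sigma^2}\right)=\int_{-M}^\infty m(x)\,e^{-Kx}\,x\left[e^{-x(x+2c)/2\sigma^2}-1\right]dx. \tag{6}
$$

For $c=M/2$, the bracket has the sign opposite to that of $x$, so (6) is negative.

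For $c=-3/K$, the integrand is nonnegative when $x<0$. When $x>0$, we use $e^{-u}-1>-u$ for $u\ne0$. Hence (6) exceeds

$$
\frac1{2\sigma^2}\int_0^\infty m(x)\,e^{-Kx}\left(\frac{6x^2}K-x^3\right)dx
\;\ge\;\frac1{2\sigma^2}\left(N\cdot\frac6K\cdot\frac2{K^3}-2N\cdot\frac6{K^4}\right)=0 .
$$

So $F_\sigma$ has exactly one zero, which is positive and lies strictly between $K-3/(K\sigma^2)$ and $K+M/(2\sigma^2)$. By Lemma 1, $\sigma^2$ times this zero is the unique minimizer of $R$. □

Because $g>0$ on $[-1,1]$, we have $KM>1$. By (5), the relative error $|\lambda(\sigma)/(K\sigma^2)-1|$ is therefore less than $3M^2/\sigma^2$, whatever the length of $\boldsymbol v$.

## 5 Minimum risk thresholds in Bayesian models

The proof in Section 3 also applies when the risk is averaged over a prior before it is minimized.

**Proposition 3** *Let $V$ be independent of $\omega\sim N(0,\sigma^2)$. Assume that $P(V\ne0)>0$ and that $Ee^{k|V|}<\infty$ for all $k>0$. Then $Eg(KV)=0$ has exactly one positive solution $K$. For all large $\sigma$, the function $\lambda\mapsto E(\mathrm{ST}_\lambda(V+\omega)-V)^2$ has a unique minimizer, which behaves as $K\sigma^2$ for $\sigma\to\infty$.*

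**Proof:** Take $N=1$ and $v_1=V$, and average (1), (3) and (4) over $V$. The Lipschitz constant in Lemma 1 remains integrable. Fubini's theorem and dominated convergence apply because

$$
\int_{\pm V}^\infty|x|\,e^{-kx}\,dx\le k^{-2}+V^2e^{k|V|},
$$

and the right hand side has finite mean. The limit function is $2k^{-2}Eg(kV)$. The function $Eg(kV)$ is continuous and equals $1$ at $k=0$. By monotone convergence, it tends to $-\infty$ as $k\to\infty$. The rest of the proof of Proposition 1 is unchanged. □

## 6 Conclusion

For a fixed nonzero signal in Gaussian white noise, the quadratic law for the minimum risk soft threshold follows from the monotonicity of $xe^{-kx}$ in $k$ and one application of dominated convergence. The equation for $K$ is what remains of the condition $R'=0$ when the factor $e^{-x^2/2\sigma^2}$ is removed from (1). Keeping that factor gives $\lambda(\sigma)=K\sigma^2+O(1)$, with the explicit constants in (5). The statements in [3] on hard thresholding and on small noise are not treated here.
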